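# Bayesian Variable Selection Under Sample Selection With Unknown Errors and Unknown Exclusion Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrections for sample selection rest on exclusion restrictions, and Bayesian variable selection has been proposed as a way of learning these from the data. Existing guarantees either assume a parametric error law or concern the best parametric approximation to the truth. We determine when the true active sets can be recovered with the error law unknown. Both equations are linear, and one covariate is known to favour selection. The covariates are sub-Gaussian, independent of the errors, and non-degenerate given any candidate selection index. The selection error has a bounded density that is locally bounded away from zero, and the error law is otherwise arbitrary. We show that a regular parametric likelihood, such as Heckman's, loses every exclusion restriction for an open and dense set of error laws near a correctly specified one. We then construct a matched-pairs quasi-likelihood. In fixed dimension, we derive its Bayes factor rates under local and non-local moment priors, together with a necessary and sufficient condition for model selection consistency. The condition holds for all these error laws and almost all coefficients as soon as two exclusion restrictions exist, although neither has to be known. With bounded covariates, no method has this property when there is only one unknown restriction. When a set of outcome coefficients of positive length is unidentified, $q\ge1$ true exclusion restrictions are favoured over none by a Bayes factor of order $n^{(q-1)/2}$ under both priors. A sparsity prior and a separation condition extend consistency to $p\gg n$.

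**Keywords:** exclusion restrictions, non-local priors, partial identification, quasi-posterior, sample selection models.

## 1 Introduction

An outcome is subject to sample selection when the chance of recording it depends on unobserved quantities that also affect its value. Heckman (1979) describes this with two linear equations, one for the outcome and one for selection, linked by bivariate normal errors. The resulting estimates are sensitive to the error law (Goldberger, 1983). Practitioners therefore look for exclusion restrictions, meaning covariates that are active in the selection equation and inactive in the outcome equation. These are usually chosen by judgement.

Several authors let the data make this choice. Ogundimu (2022) uses the adaptive LASSO, Iqbal et al. (2023) use spike-and-slab priors, and Song (2026) finds the smallest detectable outcome coefficient under weak selection. All assume normal errors. Iqbal, Ogundimu and Rubio (2025), henceforth IOR, allow the normal model to be wrong. They derive Bayes factor rates under local and non-local priors, and show that the posterior concentrates on the support of the Kullback–Leibler projection of the truth onto the normal model. This leaves open whether that support is the true one and, if not, whether any method can find the true one. IOR also ask whether models with a flat likelihood ridge should receive zero probability. The two questions turn out to be closely related.

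Semiparametric estimators avoid normality but take an exclusion restriction, or equivalent identifying variation, as given (Ahn and Powell, 1993; Newey, 2009; Zhu, 2014; Khan et al., 2026). Without one, identification can come from an unbounded selection index (Chamberlain, 1986) or a nonlinear one (Kim and Lee, 2025). In the linear model, Honoré and Hu (2020) show that the identified set for the outcome coefficients lies on a line, and describe it by monotonicity inequalities. Our analysis builds on their description. Choosing the sparsest point on such a line is the idea behind the majority and plurality rules for invalid instruments (Kang et al., 2016; Guo et al., 2018). Quasi-posteriors (Chernozhukov and Hong, 2003) have been used with moment inequalities (Liao and Jiang, 2010) and for variable selection in identified models (Li and Jiang, 2016; Hadj-Amar and Jewson, 2026). We know of no earlier Bayes factor rates, or consistency result for both active sets, in a selection model where the error law and the exclusion restrictions are both unknown.

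We provide these results for linear equations with errors independent of the covariates. We need one covariate known to favour selection, sub-Gaussian covariates that are non-degenerate given an index, and upper and local lower bounds on the density of the selection error. The outcome error may be discrete, may have no moments, and may depend on the selection error in any way. In fixed dimension, Theorem 1 gives the rates for our quasi-likelihood and Corollary 1 characterizes consistency. Two unknown exclusion restrictions suffice for almost all coefficients, and Theorem 2 shows that no method can manage with one when the covariates are bounded. Theorem 3 shows that, near a correctly specified law, a regular parametric likelihood generically selects the wrong model whenever an exclusion restriction exists. Theorem 4 treats growing dimension under a separation condition.

Section 2 sets out the model. Section 3 introduces the quasi-likelihood and the priors, and Section 4 comments on computation. Section 5 states the results, and Section 6 discusses their scope. All proofs are in the Appendix.

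## 2 Sample selection models

Let $x_i\in\mathbb R^p$, $p\ge2$, contain the candidate covariates for both equations, and let

$$y_i=x_i^\top\beta+\epsilon_i,\qquad s_i=1\{V_i\le x_i^\top\alpha\}.\tag{1}$$

The triples $(x_i,\epsilon_i,V_i)$ are independent and identically distributed. The errors $(\epsilon_i,V_i)$ have an unknown law $F$ and are independent of $x_i$. We observe $O_i=(x_i,s_i,s_iy_i)$ for $i=1,\dots,n$. Intercepts are absorbed in $F$, as are omitted variables that are independent of $x_i$.

We fix the scale of the selection equation by $\alpha_1=1$. Thus the first covariate is known to favour selection, but it may or may not affect the outcome. Write $z_i$ for $x_i$ without its first coordinate, $t_i=x_i^\top\alpha$ for the selection index, and $F_V$ for the distribution function of $V$. Let $S_\alpha$ and $S_\beta$ be the supports of $\alpha$ and $\beta$. The number of exclusion restrictions is $q=|S_\alpha\setminus S_\beta|$. For a fixed $R>2$, the parameter space is

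$$\Theta=\{(a,b)\in\mathbb R^p\times\mathbb R^p:\ a_1=1,\ \|a\|\le R,\ \|b\|\le R\}.$$

Replacing $\beta$ by $\beta+c\alpha$ turns the outcome residual into $\epsilon_i-ct_i$. Define the measures $\nu_{t,c}(E)=P(\epsilon-ct\in E,\ V\le t)$, and let $\mathcal T$ be the support of $t_i$. The set $\mathcal C$ of *compatible shifts* consists of those $c$ with $\|\beta+c\alpha\|\le R$ for which

$$\nu_{t,c}\le\nu_{t',c}\quad\text{for all } t<t' \text{ in }\mathcal T.\tag{2}$$

It always contains $0$. Proposition 1 shows that it describes exactly what the data cannot determine.

## 3 Bayesian variable selection

### 3.1 Formulation

A model is a pair $\gamma=(A,B)$, where $A\subset\{1,\dots,p\}$ indexes the outcome covariates and $B\subset\{2,\dots,p\}$ the additional selection covariates. Its size is $d_\gamma=|A|+|B|$. Its parameter space $\Theta_\gamma$ is the part of $\Theta$ where $b$ vanishes outside $A$ and $a$ vanishes outside $B\cup\{1\}$. The true model is $\gamma^\circ=(S_\beta,S_\alpha\setminus\{1\})$, of size $d^\circ$. We consider models with $d_\gamma\le k$, where $k\ge\max(d^\circ,1)$. The choice $k=2p-1$ allows every model.

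Two individuals with the same selection index have exchangeable selection indicators and residuals, whatever $F$ is. This is the principle of pairwise differencing (Ahn and Powell, 1993; Honoré and Powell, 1994), which we apply to adjacent observations as in Yatchew (1997).

Given $(a,b)$, sort the values $\tau_i=x_i^\top a$, breaking ties by label. Pair the first with the second, the third with the fourth, and so on. Retain the pairs whose values differ by at most $n^{-1/2}$. For the $m$th retained pair $(i,i')$, let $\Delta$ denote the difference between its members, and put

$$\xi^S_m=\Delta s,\qquad \xi^O_m=s_is_{i'}\tanh(\Delta y-b^\top\Delta x).$$

Let $D$ be the matrix with rows $\Delta z^\top$, and let $P_T$ be the orthogonal projection onto the span of its columns in a set $T$. Define $\|\xi\|_D=\max_{|T|\le2k}\|P_T\xi\|$. At the true parameter, the columns of $D$ should not predict $\xi^S$ or $\xi^O$.

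A further term checks (2) against a countable family of test functions, in the manner of Andrews and Shi (2013). A *tent* is a function $r\mapsto(h-|r-r_0|)_+$ with $r_0$ and $h\in(0,1]$ rational. Enumerate as $(\varphi_l,w_l^-,w_l^+)$, $l\ge1$, all triples of tents in which the support of $w_l^-$ lies to the left of that of $w_l^+$. With $Z_{li}=s_i\varphi_l(y_i-x_i^\top b)$, let

$$I_l=\frac1{n^2}\sum_{i,i'}w_l^-(\tau_i)\,w_l^+(\tau_{i'})\,(Z_{li}-Z_{li'}),\qquad J^2=\sum_{l\ge1}2^{-l}(I_l)_+^2.\tag{3}$$

The quasi-likelihood is $e^{-Q/2}$, where

$$Q(a,b)=\|\xi^S\|_D^2+\|\xi^O\|_D^2+nJ^2.\tag{4}$$

It involves no parameter for $F$. Marginal quasi-likelihoods and posterior model probabilities are

$$p_Q(\gamma)=\int_{\Theta_\gamma}e^{-Q/2}\,d\pi(a,b\mid\gamma),\qquad \pi(\gamma\mid O_{1:n})\propto\pi(\gamma)\,p_Q(\gamma),\tag{5}$$

and the Bayes factor is $B_{\gamma,\gamma'}=p_Q(\gamma)/p_Q(\gamma')$.

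### 3.2 Priors on the model parameters

Let $\theta_1,\dots,\theta_{d_\gamma}$ be the free coefficients of $\gamma$. For a fixed $g>0$, we use the density on $\Theta_\gamma$ given by

$$\pi(a,b\mid\gamma)\propto\prod_j\theta_j^{2\iota}\exp\{-\theta_j^2/(2g)\}.\tag{6}$$

The value $\iota=0$ gives a local prior. The value $\iota=1$ gives the non-local moment (MOM) prior of Johnson and Rossell (2010). Unless stated otherwise, $\pi(\gamma)$ is positive and does not depend on $n$.

## 4 Computations

When $k=2p-1$, evaluating the first two terms of $Q$ takes one sort and one least squares fit with two responses. Since $|I_l|\le1$, stopping the series in (3) after $\lceil\log_2n\rceil$ terms changes $Q$ by at most $1$, which affects none of the results below. One evaluation then costs $O(np^2+n\log n)$ operations.

Matching makes $Q$ discontinuous in $a$, so (5) calls for simulation in place of a Laplace approximation. Our theory concerns the exact integrals. Given these, the model space can be explored with the Gibbs sampler used by IOR, which adds or deletes one variable at a time. For $2k<p-1$, the maximum over $T$ is combinatorial, and we make no claim about its cost.

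## 5 Theoretical results

The results use three conditions.

- **C1.** $\|\alpha\|\le R-1$ and $\|\beta\|\le R-1$.
- **C2.** For some $K\ge1$, $E\exp\{(v^\top x)^2/K^2\}\le2$ for all unit $v\in\mathbb R^p$. Also, $E\operatorname{Var}(v^\top z\mid a^\top x)\ge1/K$ for all unit $v\in\mathbb R^{p-1}$ and all $a$ with $a_1=1$, $\|a\|\le R$.
- **C3.** $V$ has a bounded density that is bounded away from zero on every bounded interval.

C1 places the truth inside a compact parameter space. The second part of C2 rules out collinearity given an index. C2 holds for Gaussian covariates with covariance eigenvalues bounded above and below. In fixed dimension, it holds for bounded covariates whose density is bounded below on some ball. It also allows dummy variables, for example when $z$ is bounded with nonsingular covariance and the first covariate is an independent normal variable. C3 covers normal, Student, skew-normal and contaminated normal errors, and restricts only the marginal law of $V$.

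Until Section 5.3, $p$ is fixed and $k=2p-1$. We begin with a version of the identification result of Honoré and Hu (2020).

**Proposition 1.** *Assume C1–C3. A triple $(a,b,F')$, with $(a,b)\in\Theta$ and $F'$ satisfying C3, gives the same law of $O$ as $(\alpha,\beta,F)$ if and only if $a=\alpha$, $b=\beta+c\alpha$ for some $c\in\mathcal C$, and $F'$ reproduces the measures $\nu_{t,c}$ on $\mathcal T$. Such an $F'$ exists for every $c\in\mathcal C$.*

### 5.1 Bayes factor rates and model selection consistency

Call $\gamma=(A,B)$ *compatible* if $\Theta_\gamma$ contains a point $(\alpha,\beta+c\alpha)$ with $c\in\mathcal C$. There are two kinds of compatible model.

- The model is *pinned* if $A$ omits some $j\in S_\alpha$. Its compatible point is then unique, with shift $c=-\beta_j/\alpha_j$. Let $r_\gamma$ count its free coefficients that vanish at that point.
- It is a *ridge* model if $A\supset S_\alpha$, so that it imposes no exclusion restriction. It then contains every compatible point. Let $r_\gamma$ count its free coefficients that vanish on the whole line $\{(\alpha,\beta+c\alpha):c\in\mathbb R\}$.

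**Theorem 1.** *Assume C1–C3 with $p$ fixed, and use either prior in (6).*

*(i) If $\gamma$ is not compatible, then $p_Q(\gamma)=O_p(e^{-\kappa n})$ for some $\kappa>0$.*

*(ii) If $\gamma$ is pinned, then*
$$\log p_Q(\gamma)=-\tfrac12(d_\gamma+2\iota r_\gamma)\log n+O_p(1).$$

*(iii) If $\gamma$ is a ridge model and $\mathcal C$ has Lebesgue measure $\operatorname{Leb}(\mathcal C)>0$, then*
$$\log p_Q(\gamma)=-\tfrac12(d_\gamma-1+2\iota r_\gamma)\log n+O_p(1).$$
*If instead $\operatorname{Leb}(\mathcal C)=0$, then $p_Q(\gamma)=o_p\big(n^{-(d_\gamma-1+2\iota r_\gamma)/2}\big)$.*

*In every case, $1/p_Q(\gamma^\circ)=O_p(n^{d^\circ/2})$.*

Suppose that $\gamma$ contains $\gamma^\circ$ and keeps at least one exclusion restriction. Then

$$\log B_{\gamma,\gamma^\circ}=-\tfrac12(1+2\iota)(d_\gamma-d^\circ)\log n+O_p(1).$$

These are the rates that IOR obtain for overfitted models with fixed prior dispersions. Here they favour the true model, rather than a projection of it, for every $F$ satisfying C3.

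Ridge models behave differently. Suppose that $q\ge1$ and $\operatorname{Leb}(\mathcal C)>0$, and let $\gamma^r$ add all $q$ excluded variables to the true outcome equation. Under both priors,

$$\log B_{\gamma^r,\gamma^\circ}=-\tfrac12(q-1)\log n+O_p(1).\tag{7}$$

The first exclusion restriction is spent on locating a point of the ridge, and only the others generate evidence. Such a loss of effective dimension is familiar from singular models (Watanabe, 2009). The MOM prior gains nothing in (7), because the added coefficients can move along the ridge away from zero.

Call $\gamma^\circ$ *sparsest* if, for every $c\in\mathcal C$, the support of $\beta+c\alpha$ either equals $S_\beta$ or has more than $|S_\beta|$ elements.

**Corollary 1.** *Under the conditions of Theorem 1, $\pi(\gamma^\circ\mid O_{1:n})\to1$ in probability if and only if $\gamma^\circ$ is sparsest and either $q\ne1$ or $\operatorname{Leb}(\mathcal C)=0$. In particular, this holds for every $F$ satisfying C3 in each of the following cases.*

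*(a) $q\ge2$, and no value is shared by $q$ or more of the ratios $\beta_j/\alpha_j$, $j\in S_\alpha\cap S_\beta$.*

*(b) The selection index is unbounded above.*

For given active sets with $q\ge2$, the requirement in (a) fails only on a Lebesgue null set of coefficients. Case (b) is identification at infinity and needs no exclusion restriction. The same posterior covers both cases without being told which applies.

We can now answer the question of IOR about flat ridges for this posterior.

**Corollary 2.** *Assume the conditions of Theorem 1, but give all ridge models zero prior probability. If $q=0$, the true model is ruled out. If $q\ge1$, the posterior is consistent if and only if $\gamma^\circ$ is sparsest. However, suppose that the Gibbs sampler of Section 4 starts at a pinned model with shift $c\neq0$. Then, for some $\kappa>0$ and with probability tending to one, it does not visit $\gamma^\circ$ within $e^{\kappa n}$ steps.*

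Discarding ridge models thus amounts to assuming that an exclusion restriction exists. It also removes the only compatible paths between competing choices of that restriction.

### 5.2 Limits of variable selection

The number two in Corollary 1(a) cannot be lowered by any method. Call a selection rule *generically consistent at $\gamma$* if it returns $\gamma$ with probability tending to one for every $F$ satisfying C3 and all coefficients with true model $\gamma$ that satisfy C1, outside a Lebesgue null set not depending on $F$. By Corollary 1, the posterior mode is generically consistent at all models with $q\ge2$ simultaneously.

**Theorem 2.** *Suppose that $x$ is bounded and satisfies C2. Let $1\in S\subset A\subset\{1,\dots,p\}$, and let $j,j'$ be distinct elements of $S$. Consider the three models with selection active set $S$ and outcome active sets $A$, $A\setminus\{j\}$ and $A\setminus\{j'\}$. No rule is generically consistent at two of them.*

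So no method can decide in this sense whether a single exclusion restriction is present. Nor can it decide which variable is excluded when told that exactly one is.

We next consider parametric likelihoods. Take a family of selection models of the form (1), with the scale of the selection equation fixed in any way. Index it by $\eta=(b,\vartheta)$ in a compact set, where $\vartheta$ determines the selection coefficients and the error law. Let $\ell(\eta;O)$ be its log-likelihood. Suppose that an interior point $\eta_0=(\beta,\vartheta_0)$ represents $(\alpha,\beta,F_0)$. We call the family *regular at $\eta_0$* if it satisfies the following conditions, in the spirit of White (1982).

- The function $\ell$ and its first two derivatives in $\eta$ are continuous in $(\eta,y)$ and bounded by a multiple of $1+\|x\|^2+sy^2$.
- Under $F_0$, the point $\eta_0$ uniquely maximizes $E\ell$, with nonsingular Hessian.

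Let $\mathcal F_2$ be the set of laws satisfying C3 with $E\epsilon^2<\infty$, equipped with the distance $\int(1+r^2)\,|F-F'|(dr,dv)$.

**Theorem 3.** *Suppose that $E\|x\|^2<\infty$, that the family is regular at $\eta_0$, and that $F_0\in\mathcal F_2$. Then $F_0$ has a neighbourhood $U$ in $\mathcal F_2$ with the following properties. Under $(\alpha,\beta,F)$ with $F\in U$, the function $E\ell$ has a unique maximizer $(b^*(F),\vartheta^*(F))$. Moreover, the set*
$$\{F\in U:\ b_j^*(F)\ne0\text{ for all }j\in S_\alpha\cup S_\beta\}$$
*is open and dense in $U$.*

The normal likelihood satisfies the first regularity condition when the standard deviation is bounded away from $0$ and the correlation from $\pm1$. Indeed, $\log\Phi$ and its first two derivatives grow at most quadratically, linearly and boundedly. The second condition is the usual identifiability assumption for the full model. Whenever the consistency result of IOR applies, their posterior concentrates on the support of the maximizer in Theorem 3. For generic small departures from normality, it therefore puts every selection variable in the outcome equation, however many exclusion restrictions there are.

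### 5.3 Growing dimension

For $(a,b)\in\Theta$, define $c\in\mathbb R$ and $u,e\in\mathbb R^{p-1}$ by

$$a=\alpha+(0,u),\qquad b=\beta+c\alpha+(0,e).\tag{8}$$

Let $\bar I_l=E[w_l^-(\tau_1)w_l^+(\tau_2)(Z_{l1}-Z_{l2})]$ and $\bar J^2=\sum_l2^{-l}(\bar I_l)_+^2$. The discrepancy

$$\varrho(a,b)=\|u\|+\|e\|+\bar J(a,b)$$

vanishes exactly at the compatible points (Lemma 1).

**Theorem 4.** *Assume C1–C3 with $K,R,F$ and $g$ fixed, while $p,k,\alpha,\beta$ and the law of $x$ may depend on $n$. Use either prior in (6), and let $\pi(\gamma)\propto e^{-\lambda_nd_\gamma}1\{d_\gamma\le k\}$. Suppose that*

$$\varrho^2\ge\delta_n^2\,(1+d^\circ-d_\gamma)\ \text{ on }\Theta_\gamma,\quad\text{for all }\gamma\ne\gamma^\circ\text{ with }d_\gamma\le d^\circ.\tag{9}$$

*If $\lambda_n/\{k\log(np)\}\to\infty$ and $n\delta_n^2/\lambda_n\to\infty$, then $\pi(\gamma^\circ\mid O_{1:n})\to1$ in probability.*

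*Condition (9) holds with $\delta_n^2=\delta^2/2$ if $|\alpha_j|\ge\delta$ on $S_\alpha$ and, for every real $c$, the set $L_c=\{j:|\beta_j+c\alpha_j|\ge\delta\}$ either contains $S_\beta$ or has more than $|S_\beta|$ elements.*

For bounded $k$ and $p\ge n$, a suitable $\lambda_n$ thus gives consistency at any separation of larger order than $\sqrt{\log p/n}$. That order is already needed in Gaussian linear regression without selection (Wainwright, 2009). We do not claim that the dependence on $k$ is optimal.

## 6 Discussion

Learning exclusion restrictions from the data does not require a parametric error law, but with bounded covariates it does require a second restriction against which the first can be checked. A regular parametric likelihood cannot use this check, because it locates a point on the line $\beta+c\alpha$ from the assumed shape of the errors. The quasi-likelihood (4) leaves the compatible part of that line flat and lets the model comparison choose among its points.

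The results have several limits. Linearity and independence between errors and covariates are essential to the proofs, so nonlinear effects and correlated omitted variables are not covered. One covariate must be known to favour selection, and C2 excludes purely discrete designs with finitely many values. The statements in fixed dimension are pointwise, and convergence may be slow when it depends on the tail of the index. Finally, we have established rates and consistency for the model probabilities, but not their finite-sample calibration, and we report no numerical study. Efficient weighting of the three terms in (4) and fast computation of (5) remain open.

## Appendix: Proofs

The positive constants $C$ and $\kappa$ may change from line to line, and $n$ is taken sufficiently large. In A.1 and A.7, they depend only on $K,R,F$ and $g$. Elsewhere they may depend on all fixed quantities. We use the coordinates (8), in which $|c|$, $\|u\|$ and $\|e\|$ are at most $C$. The four lemmas use C1 only through $(\alpha,\beta)\in\Theta$.

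### A.1 Properties of the quasi-likelihood

**Lemma 1.** *The functions $\bar J$ and $\varrho$ are $C$-Lipschitz. The zero set of $\varrho$ in $\Theta$ is $\{(\alpha,\beta+c\alpha):c\in\mathcal C\}$.*

*Proof.* Suppressing arguments,

$$\bar I_l=E[w_l^-Z_l]\,E[w_l^+]-E[w_l^-]\,E[w_l^+Z_l].\tag{10}$$

Tents are $1$-Lipschitz with values in $[0,1]$, and C2 gives $E(v^\top x)^2\le K^2\|v\|^2$. Hence $\bar I_l$ is Lipschitz in $(a,b)$ uniformly in $l$, which proves the first claim.

At $(\alpha,\beta+c\alpha)$, put $f_l(t)=\int\varphi_l\,d\nu_{t,c}$. This function is continuous by C3, and

$$\bar I_l=E[w_l^-(t_1)w_l^+(t_2)\{f_l(t_1)-f_l(t_2)\}].$$

If (2) holds, every $\bar I_l\le0$. Suppose that (2) fails at $t<t'$. Nonnegative combinations of tents uniformly approximate every nonnegative continuous function with compact support. So some tent has a larger integral under $\nu_{t,c}$ than under $\nu_{t',c}$. Taking narrow tents $w^-$ and $w^+$ around $t$ and $t'$ gives $\bar I_l>0$ for some $l$. ∎

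**Lemma 2.** *There is a constant $L$ such that, for each fixed $a$ and unit $v\in\mathbb R^{p-1}$, the following holds with probability at least $1-Ce^{-\kappa n}$. We have $\|Dv\|^2\le Cn$, and at least $\kappa n$ retained pairs $m=(i,i')$ satisfy*
$$\kappa\le|(Dv)_m|\le L,\qquad |t_i|\le L,\qquad |t_{i'}|\le L.$$

*Proof.* For a unit vector $w$, C2 and Markov's inequality give

$$P\Big\{\sum_i(w^\top x_i)^2>2K^2n\Big\}\le2^ne^{-2n}\le e^{-n}.$$

Apply this to $(0,v)$, $a/\|a\|$ and $\alpha/\|\alpha\|$. Outside the three exceptional events, $\|Dv\|^2\le2\sum_i(v^\top z_i)^2\le Cn$. Also, at most $Cn/L^2$ observations have $\max(|v^\top z_i|,|\tau_i|,|t_i|)>L/2$. Call these observations extreme.

Let $W=v^\top z$, and let $W'$ be a conditionally independent copy given $\tau=a^\top x$. By C2, $E(W-W')^2\ge2/K$ and $E(W-W')^4\le32K^4$. Define

$$h(\tau)=\tfrac12P(|W-W'|\ge K^{-1/2}\mid\tau).$$

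The Paley–Zygmund inequality gives $Eh(\tau)\ge\kappa_0:=1/(64K^6)$. By the triangle inequality, $P(|W-w|\ge K^{-1/2}/2\mid\tau)\ge h(\tau)$ for every real $w$.

Condition on $\tau_1,\dots,\tau_n$. The $\lfloor n/2\rfloor$ pairs are then fixed, and the $x_i$ remain independent. The events $|v^\top\Delta z|\ge K^{-1/2}/2$ are independent across pairs, and each has probability at least $\{h(\tau_i)+h(\tau_{i'})\}/2$. Apply Hoeffding's inequality to $\sum_ih(\tau_i)$ and then conditionally to these events. With probability at least $1-Ce^{-\kappa n}$, at least $\kappa_0n/4$ of them occur.

Choose $L$ so that at most $\kappa_0n/16$ observations are extreme, and discard the pairs containing them. The remaining pairs span non-overlapping subintervals of $[-L/2,L/2]$, so at most $L\sqrt n$ of them have a gap above $n^{-1/2}$. At least $\kappa_0n/8$ pairs are left. ∎

**Lemma 3.** *Given the covariates, each of $\xi^S$ and $\xi^O$ has independent coordinates in $[-1,1]$. Their conditional means satisfy*
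$$\mu^S=-H^SDu+\omega^S,\qquad \mu^O=-H^ODe+\omega^O,$$
*where $\|\omega^S\|\le C$ and $\|\omega^O\|\le C(1+\|Du\|)$. The matrices $H^S,H^O$ are diagonal with entries in $[0,C]$. If $|t_i|,|t_{i'}|\le L$ for the $m$th pair, then $H^S_{mm}\ge\kappa$. If also $|(De)_m|\le L\|e\|$, then $H^O_{mm}\ge\kappa$.*

*Proof.* Independence holds because the pairs are disjoint and depend only on the covariates. For a retained pair, $\Delta t=\Delta\tau-(Du)_m$, and the sum of $(\Delta\tau)^2$ over retained pairs is at most $1$. We have $\mu_m^S=F_V(t_i)-F_V(t_{i'})$. Take $H^S_{mm}$ to be the corresponding difference quotient of $F_V$, or $1$ if $\Delta t=0$. C3 gives the claims for $\mu^S$.

For the outcome, $\Delta y-b^\top\Delta x=\Delta\epsilon-c\Delta t-(De)_m$. Put $t_*=\min(t_i,t_{i'})$ and

$$G(\delta)=E[1\{V_i\le t_*,\,V_{i'}\le t_*\}\tanh(\Delta\epsilon+\delta)].$$

Replacing both thresholds by $t_*$ changes $\mu^O_m$ by at most $|F_V(t_i)-F_V(t_{i'})|$. Removing $c\Delta t$ changes it by at most $|c\Delta t|$. Therefore

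$$|\mu^O_m-G(-(De)_m)|\le C|\Delta t|.$$

Exchangeability gives $G(0)=0$, and $0\le G'\le1$. If $t_*\ge-L$ and $|\delta|\le L\|e\|\le CL$, then

$$G'(\delta)\ge E[1\{V_i\le-L,\,V_{i'}\le-L\}\operatorname{sech}^2(|\Delta\epsilon|+CL)]>0.$$

The mean value theorem defines $H^O_{mm}$ and completes the proof. ∎

**Lemma 4.** *For every $(a,b)\in\Theta_\gamma$ with $d_\gamma\le k$,*
$$Ee^{-Q/2}\le Ce^{-\kappa n\varrho^2},\qquad EQ\le C(k\log p+n\varrho^2).$$

*Proof.* We bound the three terms of $Q$ separately.

*Selection term.* Suppose that $u\neq0$, and let $v=u/\|u\|$. This vector has at most $2k$ nonzero coordinates. On the event in Lemma 2, put $w=-Dv/\|Dv\|$, so that $\|\xi^S\|_D\ge|w^\top\xi^S|$. By Lemmas 2 and 3,

$$w^\top\mu^S\ge\|u\|\,\frac{\sum_mH^S_{mm}(Dv)_m^2}{\|Dv\|}-\|\omega^S\|\ge\kappa\sqrt n\|u\|-C.$$

If $M=w^\top\mu^S>0$, Hoeffding's inequality shows that $w^\top\xi^S<M/2$ has conditional probability at most $e^{-M^2/8}$. The conditional expectation of $\exp(-\|\xi^S\|_D^2/2)$ is therefore at most $2e^{-M_+^2/8}$. Since $\|u\|\le C$, the exceptional probability in Lemma 2 can be absorbed, and

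$$E\exp(-\|\xi^S\|_D^2/2)\le Ce^{-\kappa n\|u\|^2}.\tag{11}$$

*Outcome term.* The vector $e$ also has at most $2k$ nonzero coordinates. Repeat the argument with $v=e/\|e\|$, using in addition the event $\|Du\|\le C\sqrt n\|u\|$. This gives

$$w^\top\mu^O\ge\kappa\sqrt n\|e\|-C\sqrt n\|u\|-C.$$

So there is a constant $\kappa_1>0$ such that

$$E\exp(-\|\xi^O\|_D^2/2)\le Ce^{-\kappa n\|e\|^2}\quad\text{whenever }\|u\|\le\kappa_1\|e\|.\tag{12}$$

*Monotonicity term.* The statistic $I_l$ is (10) with its four expectations replaced by sample means. Hence $P(|I_l-\bar I_l|>r)\le8e^{-nr^2/8}$, and $E\exp\{n(I_l-\bar I_l)^2/16\}\le9$. Put $N^2=\sum_l2^{-l}(I_l-\bar I_l)^2$. Convexity gives $Ee^{nN^2/16}\le9$, and the triangle inequality gives $|J-\bar J|\le N$. Thus $J^2\ge\bar J^2/2-N^2$, and

$$Ee^{-nJ^2/2}\le Ee^{-nJ^2/16}\le9e^{-n\bar J^2/32},\qquad E[nJ^2]\le C+2n\bar J^2.\tag{13}$$

Now $Q$ dominates each of its terms. If $\|u\|>\kappa_1\|e\|$, then $\varrho\le C\max(\|u\|,\bar J)$. Otherwise, $\varrho\le C\max(\|e\|,\bar J)$. The first inequality of the lemma follows from (11)–(13).

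For the second, let $\zeta=\xi-\mu$ in either equation, and let $Y$ be an independent standard normal vector. Conditionally on the covariates, Hoeffding's lemma gives

$$Ee^{\|P_T\zeta\|^2/4}=Ee^{Y^\top P_T\zeta/\sqrt2}\le Ee^{\|P_TY\|^2/4}\le2^{|T|/2}.$$

There are at most $p^{2k}$ sets $T$, so Jensen's inequality gives $E\|\zeta\|_D^2\le Ck\log p$. By Lemma 3 and C2,

$$E\|\mu\|^2\le C(1+E\|Du\|^2+E\|De\|^2)\le C(1+n\varrho^2).$$

Combine these bounds with (13). ∎

Lemma 4 has two consequences. By Fubini's theorem,

$$Ep_Q(\gamma)\le C\int e^{-\kappa n\varrho^2}\,d\pi(a,b\mid\gamma).\tag{14}$$

Next, let $\mathcal N\subset\Theta_\gamma$ be a deterministic set of positive prior mass on which $\varrho\le Cn^{-1/2}$. Apply Jensen's inequality to the prior restricted to $\mathcal N$, and then Markov's inequality to the average of $Q$ over $\mathcal N$. This gives

$$\log p_Q(\gamma)\ge\log\pi(\mathcal N\mid\gamma)-O_p(k\log p).\tag{15}$$

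### A.2 Proof of Proposition 1

Suppose that $(a,b,F')$ gives the same law of $O$. Lemma 4, applied with this triple as the truth, gives $Q(a,b)=O_p(1)$. Applied with $(\alpha,\beta,F)$, it gives $Q(a,b)\to\infty$ in probability unless $\varrho(a,b)=0$. Lemma 1 then yields $a=\alpha$ and $b=\beta+c\alpha$ with $c\in\mathcal C$.

For these coefficients, the conditional law of $O$ given $x$ is determined by

$$P(s=1,\ y-x^\top b\in E\mid x).$$

This equals $\nu_{t,c}(E)$ under the truth and $F'(E\times(-\infty,t])$ under the alternative. Both are weakly continuous in $t$. So the laws agree exactly when these measures agree on $\mathcal T$.

It remains to construct $F'$. For $t\in\mathcal T$, put $\nu_t=\nu_{t,c}$, a measure of total mass $F_V(t)$. On a gap $(t_0,t_1)$ of $\mathcal T$, set

$$\nu_t=\nu_{t_0}+\frac{F_V(t)-F_V(t_0)}{F_V(t_1)-F_V(t_0)}(\nu_{t_1}-\nu_{t_0}).$$

Below $\min\mathcal T$, if it exists, use the same formula with $t_0=-\infty$ and $\nu_{t_0}=0$. Above $t_0=\max\mathcal T$, if it exists, add to $\nu_{t_0}$ a point mass of size $F_V(t)-F_V(t_0)$ at zero. By (2), $\nu_t$ increases in $t$, and it has mass $F_V(t)$ for every real $t$. Hence $(r,t)\mapsto\nu_t((-\infty,r])$ is a bivariate distribution function. Its law $F'$ has second marginal $F_V$, so it satisfies C3. ∎

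### A.3 Proof of Theorem 1

Since $p$ is fixed, the last term in (15) is $O_p(1)$.

(i) By Lemma 1 and compactness, $\varrho$ is bounded away from zero on $\Theta_\gamma$. Apply (14).

(ii) Let $\theta^\gamma$ be the compatible point, with shift $c_\gamma$, and take $j\in S_\alpha\setminus A$. On $\Theta_\gamma$, we have $b_j=0$. If $j=1$, this forces $c=c_\gamma$. Otherwise, $|c-c_\gamma|=|e_j|/|\alpha_j|$. In both cases $\varrho\ge\kappa\|\theta-\theta^\gamma\|$. The prior density is at most $C\|\theta-\theta^\gamma\|^{2\iota r_\gamma}$, so (14) gives

$$Ep_Q(\gamma)\le Cn^{-(d_\gamma+2\iota r_\gamma)/2}.$$

The set $\Theta_\gamma$ is convex with nonempty interior in its free coordinates. It therefore contains a ball $\mathcal N$ of radius $\kappa n^{-1/2}$ lying within distance $n^{-1/2}$ of $\theta^\gamma$. On this ball, the coordinates that are nonzero at $\theta^\gamma$ are bounded away from zero. Also, the integral of $\theta_j^2$ over any interval of length $h$ is at least $h^3/12$. Integrating over a cube inscribed in $\mathcal N$ gives

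$$\pi(\mathcal N\mid\gamma)\ge\kappa n^{-(d_\gamma+2\iota r_\gamma)/2}.$$

Lemma 1 and (15) give the matching lower bound. The same argument at $(\alpha,\beta)$ in $\Theta_{\gamma^\circ}$, where no free coefficient vanishes, proves the last assertion of the theorem.

(iii) Here $A\supset S_\alpha\cup S_\beta$. We may use $(c,u,e)$ as coordinates on $\Theta_\gamma$, with unit Jacobian, and $(u,e)$ has $d_\gamma-1$ free entries. The $r_\gamma$ coefficients that vanish on the line are themselves entries of $(u,e)$. Thus the prior density is at most $C\|(u,e)\|^{2\iota r_\gamma}$. Substituting $(u,e)=n^{-1/2}w$ in (14) gives

$$n^{(d_\gamma-1+2\iota r_\gamma)/2}Ep_Q(\gamma)\le C\iint\|w\|^{2\iota r_\gamma}e^{-\kappa\|w\|^2}e^{-\kappa n\bar J^2}1_\Theta\,dw\,dc,$$

where $\bar J$ and $1_\Theta$ are evaluated at the point with coordinates $(c,n^{-1/2}w)$. The range of $c$ is bounded, so the right side is bounded.

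For fixed $w$ and $c\notin\mathcal C$, either $\|\beta+c\alpha\|>R$ or $\bar J(\alpha,\beta+c\alpha)>0$. In both cases the integrand tends to zero. If $\operatorname{Leb}(\mathcal C)=0$, dominated convergence gives the stated $o_p$ bound.

If $\operatorname{Leb}(\mathcal C)>0$, choose a compact set $\mathcal C'\subset\mathcal C$ of positive measure on which $\|\beta+c\alpha\|<R$ and $\beta_j+c\alpha_j\ne0$ for all $j\in S_\alpha\cup S_\beta$. These requirements exclude only finitely many values of $c$. The set

$$\mathcal N=\{c\in\mathcal C',\ \|(u,e)\|\le n^{-1/2}\}$$

lies in $\Theta_\gamma$ and has prior mass at least $\kappa n^{-(d_\gamma-1+2\iota r_\gamma)/2}$. Apply Lemma 1 and (15). ∎

### A.4 Proofs of Corollaries 1 and 2

*Corollary 1.* There are finitely many models, and incompatible ones are negligible by Theorem 1. Suppose first that $\gamma^\circ$ is sparsest.

If $q\ge1$, then $\gamma^\circ$ is pinned with $r_{\gamma^\circ}=0$. Every other pinned model has $d_\gamma>d^\circ$, and every ridge model has $d_\gamma\ge d^\circ+q$. All Bayes factors $B_{\gamma,\gamma^\circ}$ with $\gamma\ne\gamma^\circ$ therefore tend to zero, except possibly that of $\gamma^r$ when $q=1$. That one tends to zero if $\operatorname{Leb}(\mathcal C)=0$. Otherwise its logarithm is $O_p(1)$ by (7), and consistency fails.

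If $q=0$, the support of each $\beta+c\alpha$ is contained in $S_\beta$, so it equals $S_\beta$ for all $c\in\mathcal C$. Every other compatible model is then a ridge model with $d_\gamma\ge d^\circ+1$. If $\operatorname{Leb}(\mathcal C)>0$, compare the exact rates in part (iii). Otherwise, $p_Q(\gamma)=o_p(n^{-d^\circ/2})$, and the last assertion of Theorem 1 applies.

Suppose now that $\gamma^\circ$ is not sparsest. Then some $c\in\mathcal C$ gives a support $A'\ne S_\beta$ with $|A'|\le|S_\beta|$. The model $\gamma'=(A',S_\alpha\setminus\{1\})$ is pinned, because a ridge model would require $A'\supset S_\beta$. It has $r_{\gamma'}=0$ and $d_{\gamma'}\le d^\circ$, with strict inequality if $q=0$. Theorem 1 gives $B_{\gamma^\circ,\gamma'}=O_p(1)$, so consistency fails.

In case (a), a nonzero shift creates $q$ nonzero coefficients and cancels fewer than $q$. Hence $\gamma^\circ$ is sparsest. In case (b), fix $c\ne0$ and a bounded interval $E$. Then $\nu_{t,c}(E)\to0$ as $t\to\infty$. If (2) held, every $\nu_{t,c}$ with $t\in\mathcal T$ would be zero, contrary to C3. Hence $\mathcal C=\{0\}$. ∎

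*Corollary 2.* If $q=0$, then $\gamma^\circ$ is a ridge model. If $q\ge1$, the comparisons among pinned models just made prove the consistency statement.

Consider one move from a pinned model with shift $c$. An addition gives a ridge model or a pinned model with the same shift. A deletion gives an incompatible model or a pinned model with the same shift. Since ridge models are forbidden, the sampler must accept a move from a pinned model to an incompatible one before reaching $\gamma^\circ$. By Theorem 1(i) and (ii), with probability tending to one all such acceptance probabilities are at most $e^{-2\kappa n}$, for some $\kappa>0$. A union bound over $e^{\kappa n}$ steps finishes the proof. ∎

### A.5 Proof of Theorem 2

Let $F_0$ be standard bivariate normal with correlation $\rho\in(0,1)$, and put $\sigma=\sqrt{1-\rho^2}$. The measure $\nu_{t,c}$ has density

$$r\mapsto\phi(\tilde r)\,\Phi\{(t-\rho\tilde r)/\sigma\},\qquad\tilde r=r+ct.$$

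With $\lambda=\phi/\Phi$, the derivative of the logarithm of this density in $t$ is

$$\frac{1-c\rho}{\sigma}\,\lambda\!\left(\frac{t-\rho\tilde r}{\sigma}\right)-c\tilde r.$$

For $0<c\le1/2$, this is positive when $\tilde r\le0$. The function $\lambda$ is positive and decreasing, with $\lambda(v)\ge-v$. As $t$ is bounded, the first term is at least $\kappa(1+\tilde r)$ when $\tilde r>0$. So there is $c_0>0$ such that (2) holds for all $c\in(0,c_0)$.

Suppose that a rule is generically consistent at two of the three models. By Fubini's theorem, we can fix $\alpha$ with support $S$, satisfying C1, such that both exceptional sets of $\beta$ are null. Write $\mathbb R^A$ for the vectors supported in $A$, and include in the exceptional sets all vectors with additional zero coordinates.

For the outcome sets $A\setminus\{j\}$ and $A$, use the map $(\beta,c)\mapsto\beta+c\alpha$. It is a linear bijection from $\mathbb R^{A\setminus\{j\}}\times\mathbb R$ to $\mathbb R^A$. The case with $j'$ in place of $j$ is the same. For the outcome sets $A\setminus\{j\}$ and $A\setminus\{j'\}$, put $c=-\beta_{j'}/\alpha_{j'}$. Then $\beta\mapsto\beta+c\alpha$ is a linear bijection from $\mathbb R^{A\setminus\{j\}}$ to $\mathbb R^{A\setminus\{j'\}}$.

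In each case, the requirements $0<c<c_0$, $\|\beta\|<R-1$ and $\|\beta+c\alpha\|<R-1$ define a nonempty open set. Linear bijections preserve null sets, so this set contains a point at which neither $\beta$ nor $\beta+c\alpha$ is exceptional. By Proposition 1, $(\alpha,\beta,F_0)$ and $(\alpha,\beta+c\alpha,F')$ give the same law of the data for some $F'$ satisfying C3. The rule would return two different models, each with probability tending to one under that law. This is a contradiction. ∎

### A.6 Proof of Theorem 3

Let $M_F(\eta)$ be the expectation of $\ell$ under $(\alpha,\beta,F)$, and let $H=\nabla^2M_{F_0}(\eta_0)$. By the envelope condition, $M_F$ and its first two derivatives depend continuously on $F$, uniformly in $\eta$. For $F$ near $F_0$, all maximizers of $M_F$ therefore lie in a small ball around $\eta_0$ on which $M_F$ is strictly concave. The maximizer $\eta^*(F)$ is thus unique and continuous in $F$.

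Openness follows, and $b_j^*(F)\neq0$ near $F_0$ for $j\in S_\beta$. A finite intersection of open dense sets is dense. It therefore suffices to fix $j\in S_\alpha\setminus S_\beta$ and prove that $\{b_j^*\ne0\}$ is dense near $F_0$. Let $\psi(O)$ be the $b_j$ coordinate of $-H^{-1}\nabla\ell(\eta_0;O)$.

*Step 1: $\psi$ detects a shift.* Put $\eta_c=(\beta+c\alpha,\vartheta_0)$. For small $c$, the information inequality gives $E_{\eta_c}\nabla\ell(\eta_c;O)=0$. Expand the gradient around $\eta_0$. The expected Hessian in the remainder tends to $H$ by dominated convergence, so

$$E_{\eta_c}\psi=c\alpha_j+o(c)\ne0\quad\text{for small }c\ne0.\tag{16}$$

*Step 2: some error law gives $\psi$ a nonzero mean.* Let $\psi_0(x)$ be the value of $\psi$ when $s=0$. Let $\psi_0(x)+\psi_1(x,r)$ be its value when $s=1$ and $y=x^\top\beta+r$. Under $(\alpha,\beta,F')$, we have $E\psi=\int\Lambda\,dF'$, where

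$$\Lambda(r,v)=E\psi_0(x)+E[1\{v\le t\}\psi_1(x,r)].$$

Suppose that $\Lambda\equiv0$. Letting $v\to\infty$ gives $E\psi_0=0$. Varying $v$ then gives $E[\psi_1(x,r)\mid t]=0$ almost surely for each $r$. By continuity in $r$ and the envelope, this holds almost surely for all $r$ simultaneously. Conditioning on $(t,\epsilon,V)$ now yields

$$E_{\eta_c}\psi=E\psi_0+E[1\{V\le t\}\psi_1(x,\epsilon+ct)]=0,$$

which contradicts (16). Hence $\Lambda(r_0,v_0)\ne0$ at some point. By dominated convergence, $\Lambda(r,v)\to\Lambda(r_0,v_0)$ as $r\to r_0$ and $v\uparrow v_0$. So $\Lambda$ has a constant nonzero sign on some rectangle. The uniform law $F'$ on that rectangle satisfies $\int\Lambda\,dF'\ne0$.

*Step 3: perturbation.* For $F$ near $F_0$ and $0\le h<1$, the law $F_h=(1-h)F+hF'$ belongs to $\mathcal F_2$. The implicit function theorem gives

$$\frac{d}{dh}\eta^*(F_h)\Big|_{h=0}=-\{\nabla^2M_F(\eta^*(F))\}^{-1}\nabla M_{F'}(\eta^*(F)).$$

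As $F\to F_0$, the $b_j$ coordinate of the right side tends to $\int\Lambda\,dF'\ne0$. It is therefore nonzero throughout a neighbourhood of $F_0$. For any $F$ in that neighbourhood, $b_j^*(F_h)\ne0$ for all sufficiently small $h>0$. Since $F_h\to F$, density follows. ∎

### A.7 Proof of Theorem 4

Let $\mathcal N$ be the cube of half-side $(nk)^{-1/2}$ around the truth in the free coordinates of $\gamma^\circ$. By C1, it lies in $\Theta_{\gamma^\circ}$, and $\varrho\le Cn^{-1/2}$ on it. Truncation to $\Theta_{\gamma^\circ}$ only increases the normalized prior density. Before truncation, each coordinate interval has prior mass at least $\kappa(nk)^{-3/2}$. As $k\le2p-1$, we get $\log\pi(\mathcal N\mid\gamma^\circ)\ge-Ck\log(np)$. By (15), $p_Q(\gamma^\circ)\ge e^{-\lambda_n/4}$ with probability tending to one.

If $d_\gamma>d^\circ$, then $p_Q(\gamma)\le1$ and $\pi(\gamma)/\pi(\gamma^\circ)\le e^{-\lambda_n}$. If $d_\gamma\le d^\circ$ and $\gamma\ne\gamma^\circ$, then (9) and (14) give

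$$\frac{\pi(\gamma)}{\pi(\gamma^\circ)}Ep_Q(\gamma)\le C\exp\{\lambda_n(d^\circ-d_\gamma)-\kappa n\delta_n^2(1+d^\circ-d_\gamma)\}\le Ce^{-\lambda_n}.$$

There are at most $(2p)^k\le e^{\lambda_n/4}$ models. The posterior odds against $\gamma^\circ$ are therefore $O_p(e^{-\lambda_n/2})$.

For the last assertion, write $B^\circ=S_\alpha\setminus\{1\}$. Take $(a,b)\in\Theta_\gamma$ with $\gamma=(A,B)\ne\gamma^\circ$ and $d_\gamma\le d^\circ$. Each $j\in B^\circ\setminus B$ has $|u_j|\ge\delta$. Each $j\in L_c\setminus A$ has $b_j=0$, which forces $j\ne1$ and $|e_j|\ge\delta$. Hence

$$\varrho^2\ge\delta^2N,\qquad N=|B^\circ\setminus B|+|L_c\setminus A|.$$

Since $|L_c|\ge|S_\beta|$, we have $N\ge d^\circ-d_\gamma$. If $N=0$, then $B\supset B^\circ$ and $A\supset L_c$. Together with $d_\gamma\le d^\circ$, this forces $B=B^\circ$ and $A=L_c=S_\beta$, a contradiction. Thus $N\ge\max(1,d^\circ-d_\gamma)\ge(1+d^\circ-d_\gamma)/2$. ∎
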